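# The Exact Conditional Independence Structure of the Generalized Nonparanormal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized nonparanormal vector is obtained by applying an arbitrary function to each coordinate of a Gaussian vector. If the functions are not injective, its Markov properties need not be those of the Gaussian. We determine what they are. For arbitrary Borel functions, any graph and any conditioning set, we give a separation criterion that is sound for every Gaussian precision matrix on the graph and complete for almost every one. When the criterion fails, a path length gives the exact order of the conditional mutual information under generic weak dependence. For analytic functions with finitely many critical points, we characterize conditional independence at every precision matrix, with no genericity or smallness assumption. It then has only two possible causes: an injectively observed separator, or a reflection symmetry behind a single cut vertex.

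## 1. Introduction

The conditional independence relations of a Gaussian vector $X\sim\mathcal N(0,\Gamma^{-1})$ can be read from its precision matrix $\Gamma$. The nonparanormal of Liu et al. (2009), in which $Z_i=f_i(X_i)$ with $f_i$ strictly monotone, inherits all of them, because conditioning on $Z_i$ is the same as conditioning on $X_i$.

Shah, Lladser and Morrison (2025), extending Morrison et al. (2022), drop monotonicity and call the result the *generalized nonparanormal* (GNPN). For $\Gamma=I+B$ with $B$ small, they show that the off-diagonal part of the precision matrix of $Z$ is a rescaling of $B$, up to second order. They then threshold this matrix to estimate the conditional independence structure. Their comparison, however, is with the graph of $X$. Once $f_i$ is not injective, conditioning on $Z_i$ leaves part of $X_i$ hidden, and the hidden part can carry dependence. This leaves a basic question open: *which conditional independence relations does a GNPN vector satisfy?*

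For Markov chains, the analogous question is that of lumpability (Burke and Rosenblatt, 1958; Rogers and Pitman, 1981). For Markov random fields, Geiger and Al-Bashabsheh (2020) give sufficient conditions for coordinatewise functions to preserve the graph. The Gaussian results we know of concern particular functions. Sun et al. (2025, Theorem 2.1) prove that discretizing the middle variable of a three-variable chain destroys conditional independence. Gottard and Panzera (2021) discuss the same difficulty for the wrapped normal and, like Fan et al. (2017) for mixed data, work with the latent graph. For absolute values, the hidden signs are known to form an Ising model (see Lupu and Werner, 2016).

We answer the question in three parts.

1. **Arbitrary transformations.** Three explicit graphical conditions account for all conditional independence relations of $Z$, for almost every $\Gamma$ with a given graph (Lemma 2 and Theorem 4). The $f_i$ need only be Borel.
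2. **Exact orders.** In all other cases, with generic interactions of size $\epsilon$, the conditional mutual information is of exact order $\epsilon^{2\ell}$. Here $\ell$ is the length of a shortest system of at most three paths (Theorem 4).
3. **Every precision matrix.** If the $f_i$ are analytic with finitely many critical points, we give a necessary and sufficient condition that holds for every $\Gamma$ (Theorem 9).

The first two parts use the duplicated variables of Ginibre (1970) and the notion of almost-everywhere completeness of Meek (1995). The third uses a classical differential-algebra argument for the independence of exponentials (compare Kolchin, 1968; Ax, 1971), and the factorization of exponential sums through their extreme terms, as in Ritt (1927).

### 1.1 Example

The running example of Shah et al. is the cycle on eight nodes, with unit diagonal and weight $\epsilon$ on each edge. Apply the same function $f$ at every node. As $\epsilon\to0$, the mutual information between two nodes given the other six is of exact order $\epsilon^{2\ell}$, with $\ell$ as follows. An entry $\infty$ means conditional independence.

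| $f(x)$ | distance 1 | distance 2 | distance 3 | distance 4 |
|---|---|---|---|---|
| $x^3$ | 1 | $\infty$ | $\infty$ | $\infty$ |
| $\sin x$ or $x^3-x^2$ | 1 | 2 | 3 | 4 |
| $\cos x$ | 2 | 4 | 6 | 8 |
| $x^2$ | 2 | 8 | 8 | 8 |

In the last three rows, the conditional independence graph of $Z$ is complete. This remains true for every positive definite choice of diagonal and nonzero edge weights.

Section 2 describes what a transformation hides and defines $\ell$. Section 3 proves the result for arbitrary transformations, and Section 4 the result for every precision matrix. Section 5 gives applications, and Section 6 discusses what remains open.

## 2. Conditional Laws after General Diagonal Transformations

Let $G=(V,E)$ be a finite graph. Let $\mathcal P(G)$ be the cone of positive definite matrices whose off-diagonal entries vanish outside $E$, equipped with Lebesgue measure. In Sections 2 and 3 the $f_i$ are nonconstant Borel functions, and functions that agree almost everywhere are identified.

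The law of $Z$ is equivalent to a product measure, so it has the intersection property (Lauritzen, 1996, Chapter 3). Hence $Z_A\perp Z_{A'}\mid Z_C$ holds exactly when $Z_a\perp Z_b\mid Z_{(A\cup A'\cup C)\setminus\{a,b\}}$ for all $a\in A$ and $b\in A'$. It therefore suffices to study statements $Z_a\perp Z_b\mid Z_S$, with $a\ne b$ and $S\subseteq V\setminus\{a,b\}$. We call $a$ and $b$ the *ends*.

Consider first a single function $f$. For $Y\sim\mathcal N(0,1/\tau)$, let $\mu^z_\tau$ be the law of $Y$ given $f(Y)=z$. For almost every $z$ we may take $\mu^z_\tau(dy)\propto e^{(1-\tau)y^2/2}\mu^z_1(dy)$ for all $\tau>0$. The following notions therefore do not depend on $\tau$. A value $z$ is

- *pinned* if $\mu^z_\tau$ is a point mass;
- *folded* if $\mu^z_\tau$ is uniform on a pair $\{y,-y\}$ with $y\neq0$;
- *skew* if $\mu^z_\tau$ is not symmetric about zero.

We say that $f$ *reads the sign* if it is not even. It *reads the modulus* unless it takes just two values and $y\mapsto-y$ exchanges them, as for $f(y)=\operatorname{sign}y$. Every $f$ reads at least one of the two. Note that $f$ fails to read the modulus exactly when every bounded function of $f$ has constant even part.

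Call $\tau$ *regular* for $f$ if the following hold.

- **(R1)** For almost every skew $z$, under $\mu^z_\tau$ we have $\mathbb EY\ne0$ and, unless $z$ is pinned, $\operatorname{Cov}(Y^2,Y)\neq0$.
- **(R2)** Let $Y\sim\mathcal N(0,1/\tau)$. If $f$ reads the sign, each of $Y$ and $Y^3-Y/\tau$ is correlated with some bounded function of $f(Y)$. If $f$ reads the modulus, the same is true of $Y^2$.

**Lemma 1.** *For almost every $z$, the law $\mu^z_\tau$ has no atom at zero, and $|Y|$ is constant under it only if $z$ is pinned or folded. Almost every $\tau$ is regular.*

*Proof.* The first claim follows from $\mathbb P(Y=0)=0$. Let $A=\{y:f(y)=f(-y)\}$. For almost every $z$, the restriction of $\mu^z_\tau$ to $A$ is symmetric. Its restriction to $A^c$ is carried by $f^{-1}(z)\setminus A$, which is disjoint from its own negative. Thus, under $\mu^z_\tau$,
$$\mathbb E[Y\mid |Y|]=Y\mathbf 1_{A^c}(Y)=:m(|Y|),$$
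where $m$ does not depend on $\tau$. The same description proves the claim about constant $|Y|$.

If $z$ is skew, then $m\not\equiv0$. By uniqueness of Laplace transforms in the variable $y^2/2$, the analytic function $\tau\mapsto\mathbb EY$ is not identically zero. Its derivative is $-\frac12\operatorname{Cov}(Y^2,Y)$. If the derivative vanishes identically, the same uniqueness makes $m$ a nonzero constant. Then $Y$ is constant, and $z$ is pinned. So for each $z$ only countably many $\tau$ violate the conditions in (R1), and Fubini's theorem gives (R1) for almost every $\tau$.

If $f$ reads the sign, some bounded function $\phi$ of $f$ has nonzero odd part. Then
$$g(\tau)=\int\phi(y)\,y\,e^{-\tau y^2/2}\,dy$$
is analytic and not identically zero. Replacing the factor $y$ by $y^3-y/\tau$ gives $-2g'-g/\tau$. This cannot vanish identically, since $g=c\tau^{-1/2}$ with $c\neq0$ contradicts $|g|\le2\|\phi\|_\infty/\tau$.

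If $f$ reads the modulus, choose $\phi$ with nonconstant even part. Then $\mathbb E\phi(Y)$ is a nonconstant analytic function of $\tau$, with derivative $-\frac12\operatorname{Cov}(\phi(Y),Y^2)$. Hence (R2) fails for only countably many $\tau$. ∎

We discard the exceptional values $z$ from now on. In particular, pinned values are skew. Given $Z_S=z$, call a vertex $i\in S$ pinned, folded or skew if $z_i$ is. Vertices outside $S$ have none of these properties. All paths below are simple.

**Definition.** A *link* at $z$ consists of:

1. a *main path* from $a$ to $b$ containing no pinned vertex;
2. a set $T\subseteq\{a,b\}$ such that the ends in $T$ read the modulus and the ends outside $T$ read the sign;
3. *side paths*: either one path from each end in $T$ to a skew vertex, or, if $T=\{a,b\}$, a single path from $a$ to $b$.

No folded vertex may lie on both the main path and a side path. The length of a link is the sum of the lengths of its paths. Let $\ell(z)$ be the least length of a link, or $\infty$ if there is none, and put
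$$\ell=\ell(a,b\mid S)=\operatorname*{ess\,inf}_z\ell(z).$$

The absence of a link is a separation condition.

**Lemma 2.** *We have $\ell(z)=\infty$ if and only if one of the following holds, possibly after exchanging $a$ and $b$.*

- **(S1)** *Every path from $a$ to $b$ contains a pinned vertex.*
- **(S2)** *The function $f_a$ is even, and for some folded vertex $r$, the component of $a$ in $G-r$ contains neither $b$ nor a skew vertex.*
- **(S3)** *The function $f_a$ is even, $f_b$ does not read the modulus, and the component of $a$ in $G$ has no skew vertex.*

*Proof.* Under (S1) there is no main path. Under (S2) we need $a\in T$, and both the main path and the side path from $a$ must pass through $r$. Under (S3) we need $T=\{a\}$, and the side path has nowhere to end.

Suppose none of the conditions holds. Delete the pinned vertices and add a vertex $o$. Join $o$ to each remaining vertex that is skew or was adjacent to a pinned vertex, and to each end that reads the sign.

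Since (S1) fails, $o$ does not separate $a$ from $b$. Nor does any folded vertex $r$. Otherwise, after removing $r$, the component of one end would contain neither $o$ nor the other end. It would then be a component of $G-r$ satisfying (S2).

Apply the max-flow min-cut theorem, with capacity one at $o$ and at the folded vertices, and capacity two elsewhere. We obtain two paths from $a$ to $b$ that share neither $o$ nor a folded vertex.

If one of them passes through $o$, take the other as the main path, and let $T$ be the set of ends that do not read the sign. Cut the first path at $o$ and keep the pieces that start in $T$. Each reaches a skew vertex, after adding an edge to a pinned vertex if necessary. This gives a link.

If neither passes through $o$, we have a link at once when both ends read the sign or both read the modulus. In the remaining case, say $f_a$ is even and $f_b$ does not read the modulus. Since (S3) fails, there is a shortest path in $G$ from the union of our two paths to a skew vertex. Say it starts at $v$ on the second path. Follow the second path from $a$ to $v$ and continue to the skew vertex. With the first path as main path, this gives a link with $T=\{a\}$. ∎

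## 3. Estimates of the Conditional Dependence

We first find the lowest-order term of a conditional covariance, and then pass to conditional independence and mutual information. The key point is that the contributions of shortest links to a given monomial cannot cancel.

Write $\Gamma=D+B$, with $D$ diagonal and $B$ supported on the edges. Call $D$ *regular* if each $D_{ii}$ is regular for $f_i$. By Lemma 1, almost every $D$ is regular.

Fix $D$. Let $\mathbb E_0$ denote expectation under $\mathcal N(0,D^{-1})$, and put $\mathbb E^z=\mathbb E_0[\,\cdot\mid Z_S=z]$. Under $\mathbb E^z$ the coordinates of $X$ are independent. The conditional law under $\Gamma$ is obtained by reweighting with
$$W_B=\exp\Big(-\sum_{ij\in E}B_{ij}X_iX_j\Big).$$
Let $\phi$ and $\psi$ be bounded functions of $Z_a$ and $Z_b$, respectively. Their conditional covariance under $\Gamma$ is a positive multiple of
$$C_z(B)=\mathbb E^z[W_B]\,\mathbb E^z[\phi\psi W_B]-\mathbb E^z[\phi W_B]\,\mathbb E^z[\psi W_B].$$

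The set $\mathcal B=\{B:D+B\in\mathcal P(G)\}$ is open and convex, and contains $0$. For almost every $z$, $\mathbb E^zW_B$ is finite at all rational points of $\mathcal B$, hence on all of $\mathcal B$ by convexity. So $C_z$ is analytic on $\mathcal B$.

**Lemma 3.** *For almost every $z$, the Taylor series of $C_z$ at $0$ has no term of degree less than $\ell(z)$. If $D$ is regular and $\ell(z)<\infty$, it has a nonzero term of degree $\ell(z)$ for some pair $(\phi,\psi)$ from a finite list that does not depend on $z$.*

*Proof.* Let $X'$ be an independent copy of $X$ under $\mathbb E^z$, with corresponding values $\phi',\psi'$. Put $p_i=X_i+X_i'$ and $q_i=X_i-X_i'$. Then
$$C_z(B)=\tfrac12\,\mathbb E^z\Big[(\phi-\phi')(\psi-\psi')\exp\Big(-\tfrac12\sum_{ij\in E}B_{ij}(p_ip_j+q_iq_j)\Big)\Big].$$
Expanding near $B=0$ gives
$$C_z(B)=\frac12\sum_{m,n\in\mathbb N^E}\ \prod_{e\in E}\frac{(-B_e/2)^{m_e+n_e}}{m_e!\,n_e!}\ \prod_{i\in V}w_i(m_i,n_i).\tag{1}$$
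Here we regard $m$ and $n$ as multigraphs, with degrees $m_i$ and $n_i$ at vertex $i$. The factor $w_i(m_i,n_i)$ is $\mathbb E^z[p_i^{m_i}q_i^{n_i}]$, with $\phi-\phi'$ inserted when $i=a$ and $\psi-\psi'$ inserted when $i=b$.

A nonzero term must obey the following rules.

- Exchanging $X_i$ and $X_i'$ shows that $n_i$ is odd at the ends and even elsewhere.
- At a pinned vertex $q_i=0$, so $n_i=0$. At a folded vertex $p_iq_i=0$, so $m_in_i=0$.
- Negating both $X_i$ and $X_i'$ shows that, away from the ends, $m_i$ is odd only at skew vertices. It also shows that $m_i$ is odd at an end that does not read the sign, and even at an end that does not read the modulus.

Thus $n$ contains a main path. Let $T$ be the set of ends where $m$ has odd degree. Every multigraph contains edge-disjoint paths pairing up its vertices of odd degree. Those paths of $m$ that have an endpoint in $T$ serve as side paths. So $(m,n)$ contains a link, which proves the first claim. Moreover, a nonzero term of degree $\ell(z)$ consists of exactly a shortest link.

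In a shortest link, two side paths can meet only at a common final vertex. Otherwise they could be spliced into a shorter side path from $a$ to $b$. Hence $m_i\le2$ at every vertex. Away from the ends, the possible factors are
$$w_i(0,0)=1,\quad w_i(2,0)=\mathbb E^zp_i^2,\quad w_i(0,2)=2\operatorname{Var}X_i,\quad w_i(2,2)=2\operatorname{Var}X_i^2,$$
and, at skew vertices,
$$w_i(1,0)=2\,\mathbb E^zX_i,\qquad w_i(1,2)=2\operatorname{Cov}(X_i^2,X_i).$$
The first four are positive wherever a link uses them, by Lemma 1. At $a$, and similarly at $b$, the possible factors are
$$w_a(0,1)=2\operatorname{Cov}(\phi,X_a),\quad w_a(1,1)=2\operatorname{Cov}(\phi,X_a^2),\quad w_a(2,1)=2\operatorname{Cov}(\phi,X_a^3-X_a/D_{aa}).$$

In every case, the sign of the factor at $i$ is determined by $m_i+n_i$, and therefore by the monomial $B^{m+n}$. So all contributions to a given monomial of degree $\ell(z)$ have the same sign.

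Finally, fix one shortest link. By (R1), its factors away from the ends are nonzero. By (R2), one of at most three choices for each of $\phi$ and $\psi$ makes the end factors nonzero. ∎

**Theorem 4.** *Let the $f_i$ be arbitrary nonconstant Borel functions, and let $\ell=\ell(a,b\mid S)$.*

1. *If $\ell=\infty$, that is, if one of (S1)–(S3) holds at almost every $z$, then $Z_a\perp Z_b\mid Z_S$ for every $\Gamma\in\mathcal P(G)$.*
2. *If $\ell<\infty$, the matrices $\Gamma$ for which $Z_a\perp Z_b\mid Z_S$ form a closed null subset of $\mathcal P(G)$.*
3. *If $\ell<\infty$ and $\Gamma=D+\epsilon B$, then $I(Z_a;Z_b\mid Z_S)=O(\epsilon^{2\ell})$ as $\epsilon\to0$. For every regular $D$, and every $B$ outside a proper algebraic set depending on $D$,*
$$I(Z_a;Z_b\mid Z_S)\asymp\epsilon^{2\ell}.$$

*Proof.* (1) By Lemma 3 and analyticity, $C_z$ vanishes on $\mathcal B$ for all $\phi,\psi$ and almost every $z$. This holds for every $D$.

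(2) Let $L$ be the density of $X$ relative to $\mathcal N(0,D^{-1})$, and put $r_A=\mathbb E_0[L\mid Z_A]$. Conditional independence is equivalent to the vanishing of
$$N=r_{abS}\,r_S-r_{aS}\,r_{bS}.$$
With the reference measure held fixed, $L$ is continuous in $L^1$ as a function of $\Gamma$. So $N$ is continuous in probability, and the set in question is closed.

Now let $D$ be regular. By Lemma 3, there are $\phi,\psi$ such that $C_z\not\equiv0$ for $z$ in a set of positive measure. Each such $C_z$ vanishes only on a null subset of $\mathcal B$. By Fubini's theorem, conditional independence fails for almost every $B\in\mathcal B$. Integrating over $D$ proves the claim.

(3) Here $L=W_{\epsilon B}/\mathbb E_0W_{\epsilon B}$. For small $\epsilon$, this is a convergent power series in $L^8$, and $\|1/L\|_6$ is bounded. Hence $N=\sum_k\epsilon^kN_k(B)$ in $L^4$, where $N_k$ is a homogeneous polynomial of degree $k$ with coefficients in $L^4$. Independence under $\mathbb E_0$ gives
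$$\mathbb E^z[\phi\psi N]=C_z(\epsilon B)/(\mathbb E_0W_{\epsilon B})^2.$$
By Lemma 3, $N_k=0$ for $k<\ell$. For regular $D$, the polynomial $N_\ell$ is nonzero, so it vanishes only on a proper algebraic set.

The conditional mutual information is the relative entropy of $r_{abS}$ with respect to $r_{aS}r_{bS}/r_S$. Pinsker's inequality and the $\chi^2$ bound, followed by the inequalities of Hölder and Jensen, give
$$\tfrac12\Big(\mathbb E_0\frac{|N|}{r_S}\Big)^2\le I(Z_a;Z_b\mid Z_S)\le\mathbb E_0\frac{N^2}{r_Sr_{aS}r_{bS}}\le\|N\|_4^2\,\|1/L\|_6^3 .$$
The right side is $O(\epsilon^{2\ell})$. Since $\epsilon^{-\ell}N/r_S\to N_\ell(B)$ in probability, Fatou's lemma gives the matching lower bound whenever $N_\ell(B)\ne0$. ∎

## 4. The Independence Structure at Every Precision Matrix

Theorem 4 does not say whether a particular matrix is exceptional. We now settle this for *tame* functions, meaning real-analytic functions on $\mathbb R$ with finitely many critical points. All nonconstant polynomials are tame. The results also apply to $h\circ f$ with $f$ tame and $h$ injective and Borel, such as $|x|$.

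In this section $\Gamma$ is any positive definite matrix, and $G$ has an edge $ij$ exactly when $\Gamma_{ij}\ne0$. We take $S=V\setminus\{a,b\}$. Other conditioning sets reduce to this case by passing to the Gaussian marginal on $S\cup\{a,b\}$.

A tame $f$ is *symmetric* about $c$ if $f(2c-x)=f(x)$. The centre $c$ is unique, since two centres would make $f$ periodic. A symmetric $f$ is a *fold* if it is injective on $[c,\infty)$. We call a vertex injective, symmetric or a fold when its function is, and write $c_i$ for its centre. The criterion will be that one of the following holds.

- **(T1)** Every path from $a$ to $b$ has an injective interior vertex.
- **(T2)** There are a fold $r\in S$ and a component $U$ of $G-r$, containing exactly one of $a$ and $b$, such that each $f_i$ with $i\in U$ is symmetric about $\mathbb E[X_i\mid X_r=c_r]$.

Lemmas 5 and 6 describe the terms in the density of $Z$. Lemma 7 turns conditional independence into a factorization of a polynomial, and Lemma 8 extracts a cut vertex from that factorization.

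**Lemma 5.** *A tame $f$ has an open interval $J$ in its range over which its inverse consists of finitely many analytic branches $x_k$, whose nowhere vanishing derivatives $v_k=x_k'$ have the following properties.*

1. *If $f$ is symmetric, the branches come in mirror pairs $x_{\bar k}=2c-x_k$, with $v_{\bar k}=-v_k$.*
2. *Apart from mirror pairs, no two of the functions $v_k$ are proportional.*
3. *Unless $f$ is injective or a fold, two of the $v_k$ are not proportional.*

*Proof.* Take $J$ to avoid the critical values and the limits of $f$ at $\pm\infty$. Each interval between critical points then contributes one branch or none, and (1) is clear.

If $v_l=\alpha v_k$ with $l\ne k$, then $f(\alpha x+\beta)=f(x)$ on an interval for some $\beta$, and hence everywhere. The fibres of $f$ are finite, so all orbits of this affine map are finite. It is not the identity, so it is a reflection. This proves (2).

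For (3), $f$ has a turning point, which in the symmetric case can be taken to the right of $c$. Choose $J$ close to the value of $f$ there, so that both adjacent monotone pieces contribute a branch. ∎

**Lemma 6.** *On a product of open intervals, let $\mathcal R$ be the algebra of finite sums of products of univariate real-analytic functions. Suppose a finite sum $\sum_sR_se^{q_s}$ vanishes, where $R_s,q_s\in\mathcal R$. Group its terms according to the list of mixed derivatives $(\partial_i\partial_jq_s)_{i\ne j}$. Then each group sums to zero.*

*Proof.* Within a group, $q_s-q_{s'}$ is a sum of univariate functions, so $e^{q_s-q_{s'}}\in\mathcal R$. It is therefore enough to show that exponentials from different groups are linearly independent over the fraction field $\mathcal F$ of $\mathcal R$.

Suppose not. Take a shortest relation and divide it by its first term. Each partial derivative of the result is a shorter relation, so all its terms vanish. Thus every term of the normalized relation is constant. This gives $e^q\in\mathcal F$ for some $q\in\mathcal R$ with $\partial_i\partial_jq\not\equiv0$, where $i\neq j$.

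Write $e^q=R/R'$ with $R,R'\in\mathcal R$. Choose a point where both $R'$ and $\partial_i\partial_jq$ are nonzero, and fix all variables there except the $i$th and $j$th. Call these $u$ and $v$, and let $v_0$ be the value of $v$ at that point. For $v$ near $v_0$, the function $e^{q(\cdot,v)}$ lies in the field $K$ generated over $\mathbb R$ by the finitely many functions of $u$ that occur in $R$ and $R'$.

The arc $\gamma(v)=q(\cdot,v)-q(\cdot,v_0)$ spans a finite-dimensional space $W$, which contains a nonconstant function $w$. The additive group $\{h\in W:e^h\in K\}$ contains this arc. The tangent vectors of the arc span $W$, so by the inverse function theorem, sums of $\dim W$ points of the arc fill an open set. The group is therefore all of $W$, and $e^{w/n}\in K$ for every $n$.

Complete $e^w$ to a transcendence basis of $K$. Then $K$ has finite degree over the rational function field generated by that basis. But $e^{w/n}$ has degree $n$ over this field, by Eisenstein's criterion. This is a contradiction for large $n$. ∎

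Choose an interval $J_i$ for each $f_i$ as in Lemma 5. Let $k=(k_i)_{i\in V}$ run over the choices of one branch at each vertex. On $\prod_iJ_i$, the density of $Z$ is
$$\pi(u)=\sum_kT_k(u),\qquad T_k(u)=\varphi(x_k(u))\prod_i|v_{i,k_i}(u_i)|>0,$$
where $\varphi$ is the density of $X$.

Let $W_i$ be the span of the functions $v_{i,k_i}$. For an edge $e=ij$, put
$$\omega_e(k)=v_{i,k_i}\otimes v_{j,k_j}\in W_i\otimes W_j .$$
These tensors generate a free abelian group $\Omega_e$ of finite rank. Put $\omega(k)=(\omega_e(k))_{e\in E}$ and, for a fixed $u$, define
$$P=\sum_kT_k(u)\,t^{\omega(k)}$$
in the real group ring of $\bigoplus_e\Omega_e$. This is a ring of Laurent polynomials. It has unique factorization, and its units are the nonzero multiples of monomials.

A polynomial *involves* $e$ if two of its exponents have different $e$-components. An *$e$-slice* of a polynomial is the sum of its terms with a given $e$-component. For a linear functional $\theta$, the *$\theta$-width* is the maximum minus the minimum of $\theta$ over the exponents. The *top part* is the sum of the terms attaining the maximum. We use two elementary facts about nonzero polynomials.

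- **(F1)** Under multiplication, widths add and top parts multiply. In particular, a product involves $e$ exactly when one of its factors does.
- **(F2)** A divisor of $Q$ that does not involve $e$ divides every $e$-slice of $Q$.

**Lemma 7.** *If $Z_a\perp Z_b\mid Z_S$, then $ab\notin E$, and for every $u$, no irreducible factor of $P$ involves both an edge at $a$ and an edge at $b$.*

*Proof.* Conditional independence and continuity give
$$\pi(u_a,u_b,u_S)\,\pi(u_a',u_b',u_S)=\pi(u_a,u_b',u_S)\,\pi(u_a',u_b,u_S).\tag{2}$$
Expand both sides into products $T_kT_l$ and apply Lemma 6. The exponent of $T_k$ has mixed derivative $-\Gamma_{ij}\omega_{ij}(k)$ in $(u_i,u_j)$.

If $ab\in E$, the mixed derivative in $(u_a,u_b)$ is nonzero for every term on the left and zero for every term on the right. A nonempty sum of positive terms would then vanish. So $ab\notin E$.

Split $\omega=(\omega_a,\omega_b,\omega_S)$ according to whether an edge meets $a$, meets $b$, or meets neither. The group of a term on the left is specified by
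$$\big(\omega_a(k),\ \omega_a(l),\ \omega_b(k),\ \omega_b(l),\ \omega_S(k)+\omega_S(l)\big).$$
On the right, the third and fourth entries are exchanged. In the identity for each group, set $u_a'=u_a$ and $u_b'=u_b$, and multiply by the corresponding monomial in $(t_a,t_a',t_b,t_b',t_S)$. Summing over the groups gives
$$P(t_a,t_b,t_S)\,P(t_a',t_b',t_S)=P(t_a,t_b',t_S)\,P(t_a',t_b,t_S).$$
Set $t_a'=t_b'=1$. Every irreducible factor of $P$ then divides one of the nonzero polynomials $P(t_a,1,t_S)$ and $P(1,t_b,t_S)$. Now apply (F1). ∎

**Lemma 8.** *Suppose the conclusions of Lemma 7 hold and (T1) fails. Then some fold $r\in S$ separates $a$ from $b$.*

*Proof.* Fix $u$. Write $P=FH$, where $H$ is the product, with multiplicity, of the irreducible factors that involve an edge at $b$. Then $F$ involves no edge at $b$, and $H$ involves no edge at $a$.

Take a path from $a$ to $b$ with no injective interior vertex. It has at least two edges. Its last interior vertex has at least two distinct $v_k$, so $P$ involves its last edge, and hence so does $H$. Since $H$ does not involve the first edge, there are consecutive edges $e=jr$ and $e'=rj'$, in this order, such that $H$ involves $e'$ but not $e$.

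*The vertex $r$ is a fold.* Let $v$ be any branch derivative at $r$, and take a nonzero $e$-slice of $P$ with exponent $v_{j,k_j}\otimes v$. All $e'$-components in this slice lie in $v\otimes W_{j'}$. By (F2), $H$ divides the slice. By additivity of widths, all differences between $e'$-components of $H$ lie in $v\otimes W_{j'}$.

For two non-proportional choices of $v$, these spaces intersect in $\{0\}$. As $H$ involves $e'$, there cannot be two such choices. By Lemma 5, $r$ is a fold.

*The vertex $r$ separates $j$ from $j'$.* Choose generic linear functionals $\lambda_i$ on the spaces $W_i$. Then $|\lambda_i|$ is largest at just one branch $k_i^*$, together with its mirror image if there is one. Also, $H$ has positive width for the functional $\theta'=\lambda_r\otimes\lambda_{j'}$ of the $e'$-component. Put $v_i^*=v_{i,k_i^*}$, and rescale so that $\lambda_i(v_i^*)=1$.

Let $Q^*$ denote the top part of a polynomial $Q$ for the functional
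$$\theta=\sum_{ii'\in E,\ r\notin\{i,i'\}}\lambda_i\otimes\lambda_{i'}.$$
On the exponents of $P$, the maximum is attained when every summand equals $1$. So $P^*$ consists of those $k$ that, on each component $U$ of $G-r$ with $|U|\ge2$, agree with $k_U^*$ or with its mirror image $\bar k_U^*$. The latter is available only if all vertices of $U$ are symmetric.

Both branches at $r$ remain, so $P^*$ and $P$ both have $\theta'$-width $2$. Taking top parts cannot increase a width, and $P^*=F^*H^*$. Hence $H^*$ has the same $\theta'$-width as $H$, and it involves $e'$. It does not involve $e$, so it divides every $e$-slice of $P^*$.

If $j$ and $j'$ were in the same component of $G-r$, then $\omega_e$ would determine $\omega_{e'}$ in $P^*$. No $e$-slice of $P^*$ would involve $e'$, contradicting (F1). Thus $r$ separates $j$ from $j'$, and therefore $a$ from $b$. ∎

**Theorem 9.** *Let the $f_i$ be tame, and let $\Gamma$ be any positive definite matrix. Then $Z_a\perp Z_b\mid Z_{V\setminus\{a,b\}}$ if and only if (T1) or (T2) holds.*

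*Proof.* Suppose (T1) holds. Let $C$ be the set of injective vertices in $S$, and let $U$ be the component of $a$ in $G-C$. Conditioning on $Z_C$ is conditioning on $X_C$, so $Z_U\perp Z_{V\setminus(U\cup C)}\mid Z_C$. Weak union gives the claim.

Suppose (T2) holds. Given $X_{V\setminus U}$ with $X_r=c_r+y$, the vector $X_U$ has law $\mathcal N(c_U+\beta y,\Gamma_{UU}^{-1})$ for some vector $\beta$. Reflection about $c_U$ changes $y$ to $-y$ and leaves $Z_U$ unchanged. So the conditional law of $Z_U$ depends only on $|y|$, which is a function of $Z_r$. Weak union again gives the claim.

Conversely, suppose conditional independence holds but (T1) and (T2) both fail. We first choose $u$. For a fold $r$ and a component $U$ of $G-r$, put $m_U=\mathbb E[X_U\mid X_r=c_r]$. Whenever all vertices of $U$ are symmetric and $c_U\ne m_U$, we require
$$(x_k(u)_U-c_U)^\top\Gamma_{UU}(c_U-m_U)\ne0\quad\text{for all }k.\tag{3}$$
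These are finitely many nonzero analytic functions of $u$, so such a $u$ exists.

Carry out the construction in the proof of Lemma 8 at this $u$, keeping its notation. Let $U\ni a,j$ and $U'\ni b,j'$ be the two components of $G-r$. Label the branches $k_r^*$ and $\bar k_r^*$ by $\sigma=+$ and $\sigma=-$.

Let $\alpha_\sigma$ be the conditional density of $X_U$ at $x=x_{k^*}(u)_U$, given that $X_r$ takes its value on branch $\sigma$. Let $\bar\alpha_\sigma$ be the same density at $2c_U-x$ if all vertices of $U$ are symmetric, and $0$ otherwise. Put
$$M=\begin{pmatrix}\alpha_+&\bar\alpha_-\\ \bar\alpha_+&\alpha_-\end{pmatrix},$$
and define $M'$ in the same way from $U'$.

Both matrices are invertible. For $M$ this is clear if $\bar\alpha_\pm=0$. Otherwise, the two conditional laws have the form $\mathcal N(m_U\pm\beta y,\Gamma_{UU}^{-1})$, and so
$$\log\frac{\bar\alpha_+\bar\alpha_-}{\alpha_+\alpha_-}=4\,(x-c_U)^\top\Gamma_{UU}(c_U-m_U).$$
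This is nonzero by (3), because the failure of (T2) gives $c_U\neq m_U$. The same argument applies to $M'$.

The components of $G-r$ are independent given $X_r$. Hence
$$P^*=\sum_{\sigma=\pm}A_\sigma A_\sigma'R_\sigma .$$
Here $A_\sigma$ collects the conditional density and Jacobians on $U$, together with the variables of the edges meeting $U$. The factor $A_\sigma'$ does the same for $U'$, and $R_\sigma\neq0$ collects the rest.

For $\eta=\pm$, the slice of $A_\sigma$ at $\omega_e=\eta\,v_j^*\otimes v_r^*$ equals $M_{\eta\sigma}\mathsf m_\eta$, where $\mathsf m_\eta$ is a unit that does not depend on $\sigma$. Indeed, mirroring all of $U\cup\{r\}$ changes neither the Jacobians nor the exponents on edges meeting $U$. The corresponding $e'$-slices of $A'_\sigma$ are $M'_{\eta\sigma}\mathsf m'_\eta$.

Since $H^*$ divides the $e$-slices of $P^*$, it divides $\sum_\sigma M_{\eta\sigma}A_\sigma'R_\sigma$ for both $\eta$. As $M$ is invertible, it divides both $A_+'R_+$ and $A_-'R_-$. Take an irreducible factor of $H^*$ that involves $e'$. It divides neither $R_+$ nor $R_-$, so it divides both $A'_+$ and $A'_-$.

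If $|U'|\ge2$, then $A_\sigma'=\sum_\eta M'_{\eta\sigma}\mathsf m'_\eta$. As $M'$ is invertible, our irreducible factor divides a unit, a contradiction.

If $U'=\{b\}$, then $F^*$ does not involve $e'$, and $H^*$ does not involve $e$. So the $2\times2$ matrix of the joint $(e,e')$-slices of $P^*=F^*H^*$ at the exponents above has determinant zero. Up to multiplication of rows and columns by units, that matrix is $M\operatorname{diag}(R_+,R_-)M'^\top$, whose determinant is nonzero. This is again a contradiction. ∎

Sines and cosines are not tame, but the argument covers them whenever no single vertex separates the ends.

**Proposition 10.** *Suppose each $f_i$ is either an injective Borel function or of the form $\cos(\kappa_i(x-c_i))$ with $\kappa_i>0$. For any $\Gamma$, if $Z_a\perp Z_b\mid Z_S$, then either (T1) holds or a single sinusoidal vertex separates $a$ from $b$.*

*Proof.* Use coordinates $y_i=X_i$ at injective vertices, and $y_i=\arccos(Z_i)/\kappa_i$ at the others. The density is $\sum_\sigma T_\sigma$, where
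$$T_\sigma(y)=\sum_\nu\varphi(c+\sigma y+\nu).$$
Here $\sigma_i=\pm1$ and $\nu_i\in(2\pi/\kappa_i)\mathbb Z$ at sinusoidal vertices, while $\sigma_i=1$ and $c_i=\nu_i=0$ elsewhere. The product $\sigma y$ is coordinatewise.

Identity (2) takes the form $\sum_Qe^{-Q}E_Q=0$, with finitely many distinct quadratic forms $Q$. Each $E_Q$ is a series of exponentials of real linear forms, and converges absolutely and locally uniformly for complex arguments.

We claim that every $E_Q$ vanishes. Take a real vector $w$ for which the numbers $Q(w)$ are distinct, and restrict to the line $\mathrm isw$, $s\in\mathbb R$. There each $E_Q$ is bounded and almost periodic. Among those that are not identically zero on the line, the one with the largest $Q(w)$ would tend to zero as $s\to\infty$. This is impossible for a nonzero almost periodic function. So $E_Q(\mathrm iw)=0$ for a dense set of $w$, and $E_Q\equiv0$.

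This is the grouping used in Lemma 7, with $v_{i,\pm}=\pm1$. Beyond that grouping, Lemmas 7 and 8 use only the positivity of the $T_\sigma$. They therefore apply with sinusoids in the role of folds. ∎

## 5. Examples and Applications

### 5.1 A Common Transformation

Suppose $f_i=f$ for all $i$, and $S=V\setminus\{a,b\}$. The definition of a link gives the following values, where $\operatorname{dist}$ is the distance in $G$.

| $f$ | $\ell(a,b\mid S)$ |
|---|---|
| almost every value pinned (injective) | $1$ if $ab\in E$, otherwise $\infty$ |
| almost every value folded (equivalent to $x^2$) | $2$ if $ab\in E$, otherwise the least length of a cycle through $a$ and $b$ |
| any other even function | $2\operatorname{dist}(a,b)$ |
| any other function | $\operatorname{dist}(a,b)$ |

Indeed, a function that is not even needs only a main path. An even function has no skew values, so it needs two paths from $a$ to $b$. These may coincide, unless almost every value is folded, in which case they must be internally disjoint. Theorem 4 now gives a trichotomy.

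**Corollary 11.** *For a common nonconstant Borel $f$ and almost every $\Gamma\in\mathcal P(G)$, the conditional independence graph of $Z$ is:*

- *$G$ itself, if almost every value is pinned;*
- *$G$ with each maximal 2-connected subgraph made complete, if almost every value is folded;*
- *$G$ with each connected component made complete, in every other case.*

The orders in Section 1.1 hold for the specific matrix used there. With $D=I$ and equal edge weights, all leading terms of (1) have the same sign. They are nonzero for suitable $\phi,\psi$, because $\sin Y$, $Y^3$ and $Y^3-Y^2$ are correlated with $Y$, while $\cos Y$ and $Y^2$ are correlated with $Y^2$. The claim about arbitrary weights follows from Theorem 9 and Proposition 10, since a cycle has no cut vertex.

### 5.2 Mixed Continuous and Ordinal Data

Suppose each $f_i$ is strictly monotone or a monotone step function. Every end reads the sign, and no ordinal value is pinned. So, for almost every $\Gamma$, two variables are dependent given the rest exactly when they are joined by a path whose interior vertices are all ordinal. The length of a shortest such path is $\ell$. This extends the three-variable result of Sun et al. (2025) to all graphs, for generic parameters.

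### 5.3 Exceptional Matrices

The null set in Theorem 4 need not be empty. On the path $1-2-3$ with $f_i(x)=(x-c_i)^2$, Theorem 9 shows that $Z_1\perp Z_3\mid Z_2$ exactly when $c_i=\mathbb E[X_i\mid X_2=c_2]$ for $i=1$ or $i=3$.

Periodic functions have further exceptions. Let $X_1,X_2,X_3$ be successive positions of a centred Gaussian random walk, and take $f_i=\cos$. The law of $\cos X_3$ given $(X_1,X_2)$ is an even, $2\pi$-periodic function of $X_2$, so $Z_1\perp Z_3\mid Z_2$. The cosine is neither injective nor a fold. Thus Theorem 9 fails if infinitely many critical points are allowed, and the second alternative in Proposition 10 does occur.

## 6. Discussion

For an arbitrary diagonal transformation of a generic Gaussian graphical model, conditional independence is governed by (S1)–(S3). For tame transformations, it is governed by (T1) and (T2) at every precision matrix. In particular, tame transformations never create independence: Lemma 7, applied to marginals, shows that every conditional independence relation of $Z$ also holds for $X$.

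These results clarify what thresholding a GNPN precision matrix estimates. The sparse graph it seeks is that of $X$, while the graph of $Z$ is often complete. For a common transformation and generic weak dependence, Section 5.1 shows that the edges of the latent graph are exactly the pairs whose conditional dependence is of the lowest order. With different transformations this can fail. An edge between a cosine and a sine has $\ell=2$, and so does a non-edge between two sines that are joined through a third.

We have not described the exceptional matrices for general infinite-to-one transformations, even for a sinusoid at a cut vertex. The constants in Theorem 4(3) also depend on the graph and the transformations, and we have not bounded them uniformly in the dimension.
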